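# What a Logical Prior Can Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bit sequences which Demski's logical prior predicts with bounded total log loss are studied, with the strings of each length encoded as mutually exclusive sentences. The sentence generator is assumed to be computable and *rich*, a condition which Demski's grammar meets whenever its sentences have finite expected length. It is shown that every strongly jump-traceable sequence is learned, so some uncomputable sequences are. Every learned sequence is superlow, so the halting sequence is not learned. Both bounds are exact: a sequence is learned by some rich generator iff it is superlow, and by every rich generator iff it is strongly jump-traceable.

## 1 Introduction & Motivation

My aim is to find out which individual sequences can be learned by the logical prior of Demski [4]. That prior draws first-order sentences from a generator $\mathcal{G}$ and keeps each one which is consistent with those already kept. The result is a random complete theory. Reading a bit sequence off the theory gives a sequence predictor $P_{LS}$.

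Say that a prior $P$ *learns* an infinite sequence $x$ if the probabilities of the prefixes of $x$ are bounded away from 0. Equivalently, its total log loss in predicting $x$ is finite. The universal semimeasure $\mathcal{M}$ learns exactly the computable sequences [3]. For the logical prior, two opposite guesses are tempting:

- *It learns much more.* A single sentence can define the halting sequence, and the consistency checks have the power of a halting oracle.
- *It learns nothing more.* A sentence which fixes every bit fixes a computable sequence. Along an uncomputable sequence, the process has infinitely many chances to adopt a wrong bit, and should eventually take one.

Both guesses are wrong. The answer involves two notions from computability theory, recalled in section 2.2. For every generator satisfying the richness condition of section 3.1,

$$\text{computable}\subsetneq\text{strongly jump-traceable}\subsetneq\text{learned by }P_{LS}\subseteq\text{superlow}.$$

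The grammar proposed in [4] is rich, provided its production probabilities give sentences a finite expected length. Moreover, as $\mathcal{G}$ ranges over all rich generators:

- The sequences learned for *some* $\mathcal{G}$ are exactly the superlow ones (Theorems 2 and 4).
- The sequences learned for *every* $\mathcal{G}$ are exactly the strongly jump-traceable ones (Theorems 3 and 5).

The mechanism comes from a small detail of [4], the digit-by-digit generation of subscripts. It supplies infinitely many sentences containing two function symbols which have never been seen before. Two such symbols, each used once, suffice to assert a whole computably enumerable theory. Such assertions let the prior settle bits long before a wrong value is likely to be proposed. They also make it carry out the construction in the low basis theorem [12], which limits what the bits can compute.

The closest work on logical priors that I know of concerns the distributions rather than the individual sequences they learn. In [8], Demski's process is modified to draw programs which enumerate sentences. Lemma 1 shows that the original process already draws enumerable theories. Limits of logical inductors strictly dominate $\mathcal{M}$, and give positive probability to the *set* of completions of arithmetic [7, section 4.6], but that does not give positive probability to any one uncomputable sequence. Coherent priors over arithmetic can be limit computable but not computable; see [14].

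On the computability side, the closest result is that a sequence is strongly jump-traceable iff every superlow Martin-Löf random sequence computes it [9, 5]. The characterization here has a similar form. Its proof uses the cost function theorem of [10, 5].

## 2 Selected Background and Notation

### 2.1 Random Theories

The language is that of [4]: first-order logic with equality, with predicate symbols $p_1,p_2,\dots$ and function symbols $f_1,f_2,\dots$ of every arity. Sentences have no free variables.

A *generator* is a computable probability distribution $\mathcal{G}$ giving every sentence positive probability. Let $S_1,S_2,\dots$ be independent *draws* from $\mathcal{G}$, and put $T_0=\emptyset$. If $T_{t-1}\cup\{S_t\}$ is consistent, then $S_t$ is *accepted* and this set is $T_t$. Otherwise $T_t=T_{t-1}$. The random theory is $T=\bigcup_t T_t$, and $P_L(S)=\Pr(S\in T)$.

Almost surely every sentence is drawn, so that $T$ is a maximal consistent set; I discard the exceptional null event. A *fragment* of $T$ is the set of its sentences in some finite signature.

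Sequences are encoded in the signature $L_0=\{f_1,f_2,f_3\}$. As in [4], the constant $f_1$ names the sequence, while the unary functions $f_2$ and $f_3$ prepend 0 and 1. One addition is needed, since otherwise a one-element model would satisfy the description of every string. Let $\Theta$ say that $f_2$ and $f_3$ are injective and that their ranges partition the domain. For a string $\sigma$, let $\langle\sigma\rangle$ say that $\Theta$ holds and $f_1$ begins with $\sigma$. For example,

$$\langle 011\rangle \;=\; \Theta\wedge\exists v.\,f_1=f_2(f_3(f_3(v))).$$

Write $x{\upharpoonright}n$ for the first $n$ bits of $x$, and put

$$D_x=\{\langle x{\upharpoonright}n\rangle:n\geq0\}.$$

Each $D_x$ is consistent. Every model of $\Theta$ is infinite and satisfies $D_x$ for exactly one $x$, and the sentences $\langle\sigma\rangle$ true in it are just those in $D_x$. Hence $P_{LS}(\sigma)=P_L(\langle\sigma\rangle)/P_L(\Theta)$ defines a probability measure on sequences. I say that $\mathcal{G}$ *learns* $x$ when this measure does, which happens iff

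$$\Pr(D_x\subseteq T)>0.$$

One result from logic will be needed. Here and below, "c.e." means computably enumerable.

**Finite axiomatization** (Craig and Vaught [2], strengthening Kleene). Let $\Gamma$ be a c.e. set of sentences in a finite signature $L$, having only infinite models. There is a sentence with additional predicates such that the $L$-reducts of its models are exactly the models of $\Gamma$.

### 2.2 Computability

Sequences are identified with sets of numbers. The *jump* $x'$ is the set of programs which halt with oracle $x$, so $\emptyset'$ is the halting sequence.

A sequence $x$ is *superlow* if $x'$ is truth-table reducible to $\emptyset'$. Equivalently, $x'$ has a computable approximation in which the number of changes at each argument is bounded by a computable function. A superlow sequence cannot compute $\emptyset'$.

An *order* is a computable, nondecreasing, unbounded function $h$ with positive integer values. A *trace* for a partial function $\psi$ is a uniformly c.e. family of finite sets $V(e)$ such that $\psi(e)\in V(e)$ whenever $\psi(e)$ is defined. A sequence $x$ is *strongly jump-traceable* if, for every order $h$, every partial function computable from $x$ has a trace with $|V(e)|\leq h(e)$.

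I use three results about this class.

**Existence** [6]. Some uncomputable c.e. set is strongly jump-traceable.

**Index set** [15]. The indices of the strongly jump-traceable c.e. sets form a $\Pi^0_4$-complete set.

**Cost functions** ([5, Theorem 1.12], in the formulation of [11]). A *cost function* is a computable, positive, rational-valued function $\mathbf{c}(n,s)$ which is nonincreasing in $n$ and nondecreasing in $s$, and whose limits in $s$ are finite and tend to 0 with $n$. It is *benign* if from a rational $\varepsilon>0$ we can compute a bound on the length of any sequence

$$n_1<s_1\leq n_2<s_2\leq\cdots\quad\text{with every }\mathbf{c}(n_i,s_i)\geq\varepsilon.$$

If $x$ is strongly jump-traceable and $\mathbf{c}$ is benign, then $x$ has a computable approximation $(x_s)$ of finite total cost. Here a stage $s$ with $x_s\neq x_{s+1}$ costs $\mathbf{c}(n,s)$, where $n$ is the first position at which they differ.

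## 3 Learning with a Logical Prior

### 3.1 Requirements

A sentence about new symbols is useful because earlier draws cannot have constrained them. However, a grammar pays separately for every occurrence of a rare symbol. The requirement on $\mathcal{G}$ therefore asks only for single occurrences.

A *template* is a sentence with two *marked* function symbols, each occurring exactly once. An *instance* replaces them by two distinct function symbols of the same arities, neither of which is an unmarked symbol of the template. In a sequence of sentences, an instance is *fresh* if its marked symbols occur in no earlier sentence.

**Definition.** A generator is *rich* if, for every template, almost surely infinitely many draws are fresh instances of it.

Call a sentence with its function subscripts erased a *shape*. A *grammar generator* draws a shape from a computable distribution with full support and finite expected length. It then fills in the subscripts independently, using a computable distribution $w$ with $w(n)\geq\gamma n^{-3/2}$ for some $\gamma>0$ and all $n\geq1$.

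The rule in [4] gives probability $\frac1{11}$ to each digit and to stopping. An $l$-digit subscript $n$ thus has probability at least $11^{-l-1}\geq n^{-1.05}/121$. So the grammar of [4] qualifies whenever its expected sentence length is finite. Free variables may be handled either by universal closure or by redrawing.

**Theorem 1.** *Every grammar generator is rich.*

*Proof.* Fix a template, and let $q>0$ be the probability of drawing its shape and its unmarked subscripts. By the strong law of large numbers, there is an integer $C$ such that almost surely, for all large $t$, the template and the first $t$ draws use at most $Ct$ function subscripts. At least $2Ct$ of the numbers $1,\dots,3Ct$ are then unused. These provide at least $(Ct)^2$ ordered pairs of distinct subscripts. The conditional probability that draw $t+1$ is a fresh instance is therefore at least

$$q\,(Ct)^2\,\gamma^2(3Ct)^{-3}=\frac{q\gamma^2}{27Ct}.$$

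The sum over $t$ diverges, so Lévy's conditional Borel–Cantelli lemma gives infinitely many fresh instances. □

### 3.2 Whole Theories in Single Sentences

Two function symbols applied to separate variables act as a Henkin quantifier. The ability of such quantifiers to express existential second-order statements is due to Enderton and Walkoe [16], with a reduction to two existential variables by Krynicki [13]. I give a direct proof of the form needed here.

**Lemma 1.** *Let $L$ be a finite signature, and let $\Gamma_0,\Gamma_1,\dots$ be uniformly c.e. sets of $L$-sentences. From $e$ we can compute a template $H[\Gamma_e]$, whose unmarked symbols are those of $L$, such that an $L$-structure expands to a model of $H[\Gamma_e]$ iff it is an infinite model of $\Gamma_e$.*

*Proof.* Let $\rho_e$ say that a new unary predicate holds of exactly $e$ elements. Apply finite axiomatization to the theory consisting of the axioms of infinity and all sentences $\rho_e\to S$ with $S\in\Gamma_e$. This gives one sentence $\varphi$. The $L$-reducts of the models of $\varphi\wedge\rho_e$ are exactly the infinite models of $\Gamma_e$.

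By introducing a predicate for each subformula, we can effectively replace $\varphi\wedge\rho_e$, without changing these reducts, by a sentence

$$\bigwedge_{i=1}^m\forall\bar u\,\exists y.\,\chi_i(\bar u,y).\tag{1}$$

Here each $\chi_i$ is quantifier-free, and the predicates outside $L$ are applied only to variables.

Write $\bar z=(\bar u,y)$. A *pattern* assigns truth values to all atomic formulas which apply one of the predicates outside $L$ to variables from $\bar z$. List the patterns as $\pi_1,\dots,\pi_r$. The template has marked symbols $f$ and $g$, and says that there are distinct $c_0,\dots,c_{m+r}$ such that

$$\forall d\,\bar z\,d'\,\bar z'\;\exists a\,b.\;\big(a=f(d,\bar z)\wedge b=g(d',\bar z')\wedge\theta\big).$$

The formula $\theta$ is the conjunction of four conditions:

1. If $(d,\bar z)=(d',\bar z')$, then $a=b$.
2. If $d=c_0$, then $a$ is one of $c_1,\dots,c_r$.
3. If $d=d'=c_0$, $a=c_j$ and $b=c_{j'}$, then $\pi_j$ on $\bar z$ and $\pi_{j'}$ on $\bar z'$ do not give opposite values to the same predicate at the same tuple of elements.
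4. If $d=c_i$, $d'=c_0$, $\bar z'=(\bar u,a)$ and $b=c_j$, then $\chi_i(\bar z')$ holds when its atoms outside $L$ are evaluated by $\pi_j$.

The indices range over $1\leq i\leq m$ and $1\leq j,j'\leq r$. So $\theta$ is a quantifier-free $L$-formula, and $f$ and $g$ occur once each. Add tautologies to mention any missing symbols of $L$.

Suppose an $L$-structure expands to a model of (1). It is infinite, so we can choose the $c_j$. Let $f(c_0,\bar z)=c_j$, where $\pi_j$ is the actual pattern of $\bar z$. For $1\leq i\leq m$, let $f(c_i,\bar u,y)$ be a witness for $\chi_i$ at $\bar u$. Define $f$ arbitrarily elsewhere, and take $g=f$. All four conditions hold.

Conversely, suppose the template holds. Condition 1 gives $f=g$. Conditions 2 and 3 allow us to interpret the additional predicates so that $f(c_0,\bar z)$ always names the actual pattern of $\bar z$. Condition 4 then supplies the witnesses required by (1). □

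Thus an instance of $H[\Gamma]$ implies $\Gamma$, and any infinite model of $\Gamma$ becomes a model of the instance when its two marked symbols are suitably reinterpreted. In particular:

> $(*)$ A fresh instance of $H[\Gamma]$ is accepted iff $\Gamma$, together with the sentences accepted so far, has an infinite model.

### 3.3 What Cannot Be Learned

The proof of the low basis theorem [12] makes each computation diverge whenever that is still possible. A rich generator makes the same attempts by chance. A majority vote, as in [3], then removes the dependence on the draws.

**Theorem 2.** *Let $\mathcal{G}$ be rich. If, with positive probability, some fragment of $T$ computes $x$, then $x$ is superlow. In particular, every sequence learned by $\mathcal{G}$ is superlow.*

*Proof.* If $T$ has a finite model, then its fragments are decidable and compute only computable sequences. There are countably many finite signatures and oracle machines. So we may fix a signature $L$, a machine $\Phi$, and an event $E$ of positive probability on which $T$ has an infinite model and $\Phi$ computes $x$ from the $L$-fragment.

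Consider running program $e$ with its oracle supplied by $\Phi$, which in turn queries a set of $L$-sentences. A halting run uses finitely many answers. Record them as a conjunction $\delta$ of $L$-sentences and negated $L$-sentences. Let $\Gamma_e$ be the c.e. set of all $\neg\delta$ arising from halting runs.

On $E$, we have $e\notin x'$ iff $\Gamma_e\subseteq T$. If $\Gamma_e\subseteq T$, every fresh instance of $H[\Gamma_e]$ is accepted, by $(*)$. If any instance is accepted, then $\Gamma_e\subseteq T$. So on $E$, each fresh instance of $H[\Gamma_e]$ is rejected iff $e\in x'$.

By martingale convergence, there is a finite sequence of draws $\alpha$ with $\Pr(E\mid\alpha)>\frac34$. Fix it. Given $e$, enumerate the extensions of $\alpha$ which end at the first fresh instance of $H[\Gamma_e]$ after $\alpha$. They are mutually exclusive, and by richness their conditional probabilities sum to 1. Compute a finite collection of them whose total exceeds $\frac78$.

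Ask $\emptyset'$ which subsets of the sentences in this collection are consistent. These finitely many questions depend only on $e$. The answers determine whether the last draw of each extension is rejected. Let the extension vote for $e\in x'$ if it is, and against otherwise.

An extension which votes wrongly is disjoint from $E$. The wrong votes therefore have weight below $\frac14$, and the right votes have weight above $\frac58$. Computing the weights with total error below $\frac18$ and taking the majority gives a truth-table reduction of $x'$ to $\emptyset'$.

Finally, if $D_x\subseteq T$, then the $L_0$-fragment computes $x$. □

### 3.4 What Is Always Learned

To learn $x$, the process must reject every draw which would make it inconsistent with $D_x$. Such a draw conflicts with some finite prefix of $x$. It is enough, then, for that prefix to have been accepted earlier.

For a finite set of sentences $A$, let $\nu_x(A)$ be the least $n$ such that $A\cup\{\langle\sigma\rangle\}$ has a refutation with code at most $n$, for some prefix $\sigma$ of $x{\upharpoonright}n$. This partial function is computable from $x$, and it is defined iff $A\cup D_x$ is inconsistent. When $n\geq\nu_x(A)$, the set $A\cup\{\langle x{\upharpoonright}n\rangle\}$ is inconsistent.

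The prefixes needed may be far too long to be drawn in time. A c.e. theory, however, can keep asserting longer prefixes as they turn out to be needed. A different theory is required only when our guess about $x$ changes, and strong jump-traceability makes such changes rare. The cost function below is built from a trace, in the manner of [11, section 2.2].

**Theorem 3.** *Every rich generator learns every strongly jump-traceable sequence.*

*Proof.* We first make a timetable which does not depend on the sequence. Fix a uniformly c.e. array $\Gamma_{i,k,j}$ of sets of $L_0$-sentences, such that every uniformly c.e. family indexed by $(k,j)$ occurs for some $i$. Compute times $0=t_0<t_1<\cdots$ and finite sets of sentences $F_0\subseteq F_1\subseteq\cdots$ so that each of the following has probability greater than $1-2^{-k-3}$:

- $(a_k)$ *Epoch* $k$, consisting of the draws with $t_k<t\leq t_{k+1}$, contains a fresh instance of $H[\Gamma_{i,k,j}]$ for all $i\leq k$ and $j\leq3^k$.
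- $(b_k)$ The first $t_{k+2}$ draws belong to $F_k$.

Suitable times exist by richness. They and the sets $F_k$ can be found by search, since $\mathcal{G}$ is computable. With probability at least $\frac12$, all these events occur.

*Approximating the sequence.* Let $x$ be strongly jump-traceable, and let $V$ be a trace for $\nu_x$ with a computable size bound. Assume that numbers enumerated by stage $s$ are at most $s$. Let $\ell_s(k)$ be the maximum of $k$ and the numbers enumerated by stage $s$ into the sets $V(A)$ with $A\subseteq F_k$. This is nondecreasing in $s$ and $k$. For each $k$ it changes a computably bounded number of times, and its limit $\ell(k)$ satisfies

$$\nu_x(A)\leq\ell(k)\quad\text{whenever }A\subseteq F_k\text{ and }\nu_x(A)\text{ is defined.}\tag{2}$$

Put $\mathbf{c}(n,s)=2^{-k}$ for the least $k$ with $n<\ell_s(k)$. Then $\mathbf{c}(n,s)\geq2^{-k}$ iff $n<\ell_s(k)$, and $\mathbf{c}$ is a cost function.

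To see that it is benign, take $n_1<s_1\leq n_2<s_2\leq\cdots$ with every $\mathbf{c}(n_r,s_r)\geq2^{-k}$. At most $k$ of the $n_r$ are below $k$. Each of the others satisfies

$$\ell_{n_r}(k)\leq n_r<\ell_{s_r}(k),$$

so $\ell_s(k)$ changes during $(n_r,s_r]$. These intervals are disjoint, which gives a computable bound on their number.

Take an approximation $(x_s)$ to $x$ of finite total cost. Call $s$ a *$k$-change* if $x_s$ and $x_{s+1}$ differ below $\ell_s(k)$. Each costs at least $2^{-k}$, so the total number $j(k)$ of $k$-changes is $O(2^k)$. Choose $i$ such that, for all $k$ and $j$,

$$\Gamma_{i,k,j}=\{\langle x_s{\upharpoonright}\ell_s(k)\rangle:\text{exactly }j\text{ of the stages before }s\text{ are }k\text{-changes}\}.$$

After the last $k$-change, no bit below $\ell_s(k)$ ever changes again. Hence $\Gamma_{i,k,j(k)}$ is a subset of $D_x$ and contains $\langle x{\upharpoonright}\ell(k)\rangle$. Call an instance of $H[\Gamma_{i,k,j(k)}]$ a *$k$-guard*.

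*An event of positive probability.* Choose $k_0\geq\max(i,1)$ such that $j(k)\leq3^k$ for all $k\geq k_0$. Let $S^*=\langle x{\upharpoonright}\ell(k_0)\rangle$. Consider two events:

- The first $t_{k_0}$ draws all equal $S^*$.
- For every $k\geq k_0$, the draws with $t_{k_0}<t\leq t_{k+2}$ belong to $F_k$, and epoch $k$ contains a $k$-guard which is fresh among the draws after time $t_{k_0}$.

The second is implied by the events $(a_k)$ and $(b_k)$, and is independent of the first. So both hold with positive probability. Suppose they do. The guards are then fresh among all the draws, because $S^*$ uses only symbols of $L_0$.

*No wrong sentence is accepted.* We show by induction that $T_t\cup D_x$ is consistent. This holds for $t\leq t_{k_0}$. Let $t$ lie in epoch $k\geq k_0$, and put $m=\max(k_0,k-1)$. Then

$$T_{t-1}\vdash\langle x{\upharpoonright}\ell(m)\rangle.\tag{3}$$

If $m=k_0$, this is because $S^*$ was accepted. Otherwise, the fresh $m$-guard in the preceding epoch was accepted, by $(*)$ and the induction hypothesis.

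Let $A=(T_{t-1}\cup\{S_t\})\setminus\{S^*\}$. Since $t\leq t_{m+2}$, we have $A\subseteq F_m$. If $A\cup D_x$ is consistent, then so is $T_t\cup D_x$, as $S^*\in D_x$. If it is inconsistent, then $A$ contradicts $\langle x{\upharpoonright}\ell(m)\rangle$ by (2). In that case (3) shows that $S_t$ is rejected. This completes the induction.

By compactness, $T\cup D_x$ is consistent. Since $T$ is maximal, $D_x\subseteq T$. □

### 3.5 Exactness of the Bounds

For the converses, I construct generators which draw sentences in a nearly prescribed order. These generators are rich, but they are not grammar generators.

A *schedule* is a computable sequence which lists every sentence and contains infinitely many fresh instances of every template. The *outcome* of a sequence of sentences is the theory obtained by applying the acceptance rule to it.

**Lemma 2.** *For every schedule there is a rich generator with the following properties. With probability at least $\frac12$, $T$ is the outcome of the schedule. Almost surely, $T$ is the outcome of the schedule with some finite initial segment permuted.*

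*Proof.* Repeated sentences have no effect on an outcome. Delete them, obtaining $Z_0,Z_1,\dots$. Put $a_0=1$, $a_{n+1}=2^{-n-2}a_n$, and $\mathcal{G}(Z_n)=a_n-a_{n+1}$. The probability that some $Z_m$ with $m>n$ is drawn before $Z_n$ is $a_{n+1}/a_n=2^{-n-2}$. These probabilities sum to $\frac12$, which gives the first property.

By Borel–Cantelli, almost surely only finitely many of these events occur. Then for all large $n$, the sentences drawn before the first appearance of $Z_n$ are exactly $Z_0,\dots,Z_{n-1}$. This gives both richness and the second property. □

A schedule cannot consult $x$. When $x$ is superlow, it can instead list all of a bounded number of guesses, and arrange for the wrong ones to refute themselves.

**Lemma 3.** *Let $x$ be superlow, let $\psi$ be a partial function computable from $x$, and let $Q_{e,n}$ be uniformly c.e. sets of $L_0$-sentences. From $e$ we can compute a finite list of indices of c.e. sets of $L_0$-sentences such that:*

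- *If $\psi(e)$ is undefined, each listed set is empty or inconsistent.*
- *If $\psi(e)$ is defined, one listed set is $Q_{e,n}$ for some $n\geq\psi(e)$, and the others are empty or inconsistent.*

*Proof.* Let $a(i,s)$ approximate $x'(i)$ with at most $b(i)$ changes, where $a$ and $b$ are computable. From $e$ compute $i_0$ such that $i_0\in x'$ iff $\psi(e)$ is defined. By the recursion theorem, also compute $i_1$ such that

$$i_1\in x'\iff\psi(e)\text{ is defined and }a(i_1,\psi(e))=0.$$

If $\psi(e)$ is defined, the approximation at $i_1$ is wrong at stage $\psi(e)$, so it changes afterwards.

Let $s_0=0$, and let $s_1<s_2<\cdots$ be the stages at which either $a(i_0,\cdot)$ or $a(i_1,\cdot)$ takes a value different from its preceding one. List a set for each $j\leq b(i_0)+b(i_1)$. It stays empty until $s_j$ appears. It then copies $Q_{e,s_j}$, provided $a(i_0,s_j)=1$. If $s_{j+1}$ appears, it receives a contradiction.

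Only the set belonging to the last $s_j$ can be both nonempty and consistent. That set is empty if $\psi(e)$ is undefined. Otherwise it is $Q_{e,s_j}$, and $s_j>\psi(e)$. □

Both constructions use the same layout. Fix a schedule $R_0,R_1,\dots$ in which every template has infinitely many fresh instances whose marked symbols have even subscripts greater than 3. A new sequence is built in rounds. Round $k$ consists of finitely many *insertions*, followed by $R_k$.

Each insertion is an instance of $H[Q]$ for a c.e. set $Q$ of $L_0$-sentences. Its marked symbols have odd subscripts greater than 3, and occur neither earlier in the sequence nor in $R_k$. Insertions do not affect the freshness of the even-subscript instances, so any computable choice of insertions produces a schedule.

**Theorem 4.** *A sequence is learned by some rich generator iff it is superlow.*

*Proof.* One direction is Theorem 2. For the other, let $x$ be superlow. Given a finite set of sentences $A$ and a number $n$, consider the strings $\tau$ of length $n$ which have a prefix $\sigma$ such that $A\cup\{\langle\sigma\rangle\}$ has a refutation with code at most $n$. Let $Q_{A,n}$ consist of the disjunction of these $\langle\tau\rangle$, an empty disjunction being a contradiction. Then $A\cup Q_{A,n}$ is inconsistent, and $D_x$ implies $Q_{A,n}$ whenever $n\geq\nu_x(A)$.

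Apply Lemma 3 with $\psi=\nu_x$. In round $k$, consider every set $A$ consisting of $R_k$ and some sentences from earlier rounds. Insert an instance of $H[Q]$ for each $Q$ on the list for $A$.

Run the acceptance rule on this schedule. We check by induction that the accepted sentences remain consistent with $D_x$. Each listed $Q$ is either inconsistent or a consequence of $D_x$. In the first case its insertion is rejected. In the second it is accepted, and reinterpreting its marked symbols shows that consistency with $D_x$ is preserved.

At $R_k$, let $A$ consist of $R_k$ and the sentences accepted in earlier rounds. If $A\cup D_x$ has a model, reinterpret the marked symbols of round $k$, none of which occur in $A$. This makes the accepted insertions true as well, so consistency is preserved. If $A\cup D_x$ has no model, then an insertion implying some $Q_{A,n}$ has just been accepted. So $R_k$ is rejected.

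The outcome is maximal and consistent with $D_x$, so it contains $D_x$. The generator of Lemma 2 therefore learns $x$. □

In the last construction, the insertions try to derail the process. It can survive only by having settled many computations very early, and this gives a small trace. Values are passed from later rounds to earlier ones, an idea related to box promotion [1].

**Theorem 5.** *A sequence is learned by every rich generator iff it is strongly jump-traceable.*

*Proof.* One direction is Theorem 3. For the other, suppose every rich generator learns $x$. By Theorems 1 and 2, $x$ is superlow. Fix an order $h$ and an oracle machine $\Psi$. We construct a trace for $\Psi^x$ bounded by $h$.

Let $N_{e,v}=\{\neg\langle\sigma\rangle:\Psi^\sigma(e)=v\}$, where $\Psi^\sigma(e)=v$ means that the machine outputs $v$ querying only bits of $\sigma$. Say that a finite set $A$ *forces $v$ at $e$* if $A\cup\{\Theta\}\cup N_{e,v}$ is inconsistent. This relation is c.e. Let $v(A,e)$ be the first value found to be forced, if there is one.

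If $A\cup D_x$ has a model and $A$ forces $v$ at $e$, that model satisfies some $\langle\sigma\rangle$ with $\Psi^\sigma(e)=v$. Then $\sigma$ is a prefix of $x$, so $\Psi^x(e)=v$. Thus a set consistent with $D_x$ can force only the correct value.

Let $\psi(A,e)=0$ if $v(A,e)$ and $\Psi^x(e)$ are defined and equal, and leave it undefined otherwise. Apply Lemma 3 with $Q_{(A,e),n}=N_{e,v(A,e)}$, taken to be empty when $v(A,e)$ is undefined. Every set on the resulting lists is empty or inconsistent with $D_x$. If $v(A,e)=\Psi^x(e)=v$, then $N_{e,v}$ is on the list for $(A,e)$.

*The schedule.* Let $B_k$ consist of $R_0,\dots,R_{k-1}$ and those insertions which have a marked symbol occurring in $R_0,\dots,R_{k-1}$. By the choice of marked symbols, $B_{k+1}$ contains no insertion from round $k$ or later. It is therefore known before round $k$ is built.

Different insertions have disjoint marked symbols. So $|B_k|\leq\beta(k)$, where $\beta(k)$ is $k$ plus the number of function symbols in $R_0,\dots,R_{k-1}$. This bound does not depend on how many insertions we make.

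Let $k(e)$ be the largest $k\leq e$ with $2^{\beta(k)}\leq h(e)$; it exists since $\beta(0)=0$. This function is computable, nondecreasing and unbounded. In round $k$, for every $A\subseteq B_{k+1}$ and each of the finitely many $e$ with $k(e)\leq k$, insert an instance of $H[Q]$ for each $Q$ on the list for $(A,e)$. Put

$$V(e)=\{v(A,e):A\subseteq B_{k(e)}\text{ and }v(A,e)\text{ is defined}\}.$$

These sets are uniformly c.e., and $|V(e)|\leq h(e)$.

*Verification.* The generator given by Lemma 2 learns $x$. So some permutation of a finite initial segment of the schedule has an outcome $T\supseteq D_x$. Choose $k_0$ such that only rounds before $k_0$ are affected by the permutation. Put $A_k=T\cap B_k$.

Suppose $\Psi^x(e)=v$ and $k(e)\geq k_0$. Some $\langle\sigma\rangle\in D_x$ has $\Psi^\sigma(e)=v$, and this sentence is among the $R_j$. So $A_k$ forces $v$ at $e$ for all large $k$. I claim that, for $k\geq k(e)$,

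$$A_{k+1}\text{ forces }v\text{ at }e\implies A_k\text{ forces }v\text{ at }e.\tag{4}$$

Assume the left side. Since $A_{k+1}$ is consistent with $D_x$, we have $v(A_{k+1},e)=v$. So round $k$ contains a fresh instance $S$ of $H[N_{e,v}]$. If the right side fails, take a model of $A_k\cup\{\Theta\}\cup N_{e,v}$. It is infinite.

Any sentence accepted before $S$ which is not in $A_k$ is an insertion outside $B_k$. Since $T\supseteq D_x$ is consistent, this insertion comes from an empty listed set. Its marked symbols occur in no other insertion, and in none of $R_0,\dots,R_{k-1}$. We can therefore reinterpret them to make the insertion true, without disturbing any other sentence preceding $S$.

Doing this for each such insertion gives an infinite model of $N_{e,v}$ and of everything accepted before $S$. By $(*)$, $S$ is accepted. But $N_{e,v}$ contradicts $D_x\subseteq T$. This proves (4).

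By downward induction, $A_{k(e)}$ forces $v$ at $e$. It can force no other value, so $v\in V(e)$. Only finitely many $e$ have $k(e)<k_0$. For those at which $\Psi^x(e)$ is defined, replace $V(e)$ by $\{\Psi^x(e)\}$. This gives the required trace. □

### 3.6 Comparison

We can now compare the logical prior with priors based on machines, and logical priors with each other.

**Corollary 1.** *Let $\mathcal{G}$ be rich; for example, let it be a grammar generator. Then $\mathcal{G}$ learns an uncomputable c.e. sequence, but no sequence which computes $\emptyset'$. It also learns a c.e. sequence which is not strongly jump-traceable, and which some other rich generator fails to learn.*

*Proof.* The first statement follows from Theorems 2 and 3 and the existence result in section 2.2.

For the second, $P_L(S)$ is computable from $\emptyset'$ uniformly in $S$: follow the process until it accepts $S$ or $\neg S$, and sum the probabilities of the two kinds of finite run. The $e$th c.e. set $W_e$ is learned iff

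$$\exists q\in\mathbb{Q}_{>0}\;\forall n.\;P_L(\langle W_e{\upharpoonright}n\rangle)\geq q.$$

This is a $\Sigma^0_3$ condition on $e$. It holds for every index of a strongly jump-traceable set. Those indices form a $\Pi^0_4$-complete set, so it must hold for some other index too. Apply Theorem 5. □

Following [4], $P_1$ *exponentially dominates* $P_2$ if $P_1(\sigma)>\alpha P_2(\sigma)^\beta$ for some $\alpha,\beta>0$ and all $\sigma$. In that case $P_1$ learns everything $P_2$ does. So the invariance of $\mathcal{M}$ under a change of universal machine has no counterpart for rich generators, even up to exponential equivalence.

Demski also considers three semimeasures whose programs print (location, bit) pairs. When pairs conflict, $\mathcal{M}'_1$ keeps the first, $\mathcal{M}'_2$ discards the program, and $\mathcal{M}'_3$ keeps the last. On strings, $\mathcal{M}'_1$ is a lower semicomputable semimeasure, and $\mathcal{M}'_2\leq\mathcal{M}'_1$ pointwise for the same machine. Both are therefore dominated by $\mathcal{M}$ and learn only computable sequences. On the other hand, $\mathcal{M}'_3$ learns $\emptyset'$, since one program can print its successive approximations.

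Consequently, for a rich generator and the encoding used here, $\mathcal{M}'_2$ does not exponentially dominate $P_{LS}$, contrary to the conjecture in [4]. Nor does $P_{LS}$ exponentially dominate $\mathcal{M}'_3$. Each failure occurs along a single c.e. sequence.

The halting information used by the consistency checks does remain in the random theory, but it is spread over infinitely many symbols.

**Corollary 2.** *Let $\mathcal{G}$ be rich. Almost surely, if $T$ has an infinite model, then $T$ computes $\emptyset'$ and none of its fragments does.*

*Proof.* Let $\Gamma_e$, in the empty signature, contain a contradiction if program $e$ halts and be empty otherwise. If $e$ halts, no instance of $H[\Gamma_e]$ belongs to $T$. If it does not halt, some instance does, by richness and $(*)$. So the complement of $\emptyset'$ is c.e. in $T$, and $T$ computes $\emptyset'$. The statement about fragments follows from Theorem 2, since $\emptyset'$ is not superlow. □

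## 4 Conclusion & Questions

One motivation offered in [4] was that a logical prior might have advantages even when only prediction matters. For rich generators, it has one: there are sequences on which its total loss is finite while that of $\mathcal{M}$ is infinite. The advantage belongs to the limiting prior, and I make no claim about its finite-time approximations. It is also much narrower than the expressive power of the language suggests, since the halting sequence is easy to define but is not learned.

I have not determined the exact class learned by any one grammar generator. It strictly contains the strongly jump-traceable sequences and lies within the superlow ones. The $K$-trivial sequences also lie between these classes. Is every sequence learned by a grammar generator $K$-trivial? Does the class depend on the production probabilities?

Finally, Theorem 1 uses the heavy tail of decimal subscripts. Its proof does not apply if subscripts are generated in unary, or if the language has only finitely many symbols. I do not know whether the corresponding priors learn any uncomputable sequence.

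## References

1. P. Cholak, R. Downey, and N. Greenberg. Strong jump-traceability I: The computably enumerable case. *Advances in Mathematics*, 217(5):2045–2074, 2008.
2. W. Craig and R. L. Vaught. Finite axiomatizability using additional predicates. *Journal of Symbolic Logic*, 23:289–308, 1958.
3. K. de Leeuw, E. F. Moore, C. E. Shannon, and N. Shapiro. Computability by probabilistic machines. In *Automata Studies*, pages 183–212. Princeton University Press, 1956.
4. A. Demski. Logical prior probability. In *Artificial General Intelligence*, LNAI 7716, pages 50–59. Springer, 2012.
5. D. Diamondstone, N. Greenberg, and D. Turetsky. Inherent enumerability of strong jump-traceability. *Transactions of the American Mathematical Society*, 367, 2015. arXiv:1110.1435.
6. S. Figueira, A. Nies, and F. Stephan. Lowness properties and approximations of the jump. *Annals of Pure and Applied Logic*, 152:51–66, 2008.
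7. S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares, and J. Taylor. Logical induction. arXiv:1609.03543, 2016.
8. S. Garrabrant, B. Fallenstein, A. Demski, and N. Soares. Inductive coherence. arXiv:1604.05288, 2016.
9. N. Greenberg, D. Hirschfeldt, and A. Nies. Characterizing the strongly jump-traceable sets via randomness. *Advances in Mathematics*, 231, 2012. arXiv:1109.6749.
10. N. Greenberg and A. Nies. Benign cost functions and lowness properties. *Journal of Symbolic Logic*, 76:289–312, 2011.
11. N. Greenberg, A. Nies, and D. Turetsky. Characterising SJT reducibility. arXiv:2602.23572, 2026.
12. C. G. Jockusch and R. I. Soare. $\Pi^0_1$ classes and degrees of theories. *Transactions of the American Mathematical Society*, 173:33–56, 1972.
13. M. Krynicki. Hierarchies of partially ordered connectives and quantifiers. *Mathematical Logic Quarterly*, 39:287–294, 1993.
14. A. Mercier, J. Lopez-Wild, and E. Spiegel. At the edge of Putnam's program: Limitative results for computable inductive logics. arXiv:2606.00363, 2026.
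15. K. M. Ng. On strongly jump traceable reals. *Annals of Pure and Applied Logic*, 154:51–69, 2008.
16. W. J. Walkoe. Finite partially-ordered quantification. *Journal of Symbolic Logic*, 35:535–555, 1970.
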